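# Well-posedness for nonmonotone equilibrium problems with the $P_0$ property in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric equilibrium problems on products of closed convex, possibly unbounded, sets in finite dimensions. The bifunction is a sum of block terms, each convex in its last variable and subject to mild semicontinuity conditions. We prove that well-posedness remains equivalent to unique solvability when monotonicity is replaced by a $P_0$ condition, which asks for the monotonicity inequality in just one block in which the two points differ. In fact one isolated solution suffices, and well-posedness in the generalized sense holds exactly when the solution set has a bounded component. For affine mixed variational inequalities, the $P_0$ condition is also necessary if uniqueness is to imply well-posedness for all separable convex terms and product constraints. For convex games with scalar strategies, we determine the sign patterns for which uniqueness always implies well-posedness. An application to optimization problems with equilibrium constraints is included.

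*Keywords:* Equilibrium problems; Well-posedness; $P_0$ property; Nash games; Optimization problems with equilibrium constraints

## 1. Introduction

Well-posedness guarantees that a point which almost solves a variational problem is close to an exact solution. The notion goes back to Tykhonov [1] for minimization problems. It has since been developed for variational inequalities [2], Nash games [3,4] and equilibrium problems [5–7]. A central question is when it follows from unique solvability alone. Fang, Hu and Huang [5, Theorem 3.3] proved that it does for parametric monotone equilibrium problems in finite dimensions, under convexity and continuity assumptions. Analogues for split problems are due to Dey, Gibali and Reich [8, Theorem 8] and Dey, Vetrivel and Xu [9, Theorem 4.1]. These proofs use monotonicity to turn a diverging sequence of approximate solutions into a segment of exact solutions.

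For variational inequalities there is also a theory beyond monotonicity, built on the $P_0$-functions of Moré and Rheinboldt [10]. Facchinei [11] showed for smooth $P_0$ complementarity problems that a locally unique solution is unique and stable, and that a bounded isolated component is the whole solution set. The weak univalence method of Gowda and Sznajder [12] gives results of this kind for continuous $P_0$ variational inequalities on boxes and Cartesian products [13,14]. For mixed variational inequalities, see [15]. This theory controls points at which the residual of an equivalent equation is small, which does not settle the question for bifunctions. Margiocco, Patrone and Pusillo [3] found that not all uniqueness conditions for games ensure well-posedness. Example 4.2 below is a smooth game which is ill-posed although its gradient mapping is strongly monotone.

In this paper we impose the $P_0$ condition on the bifunction itself. In finite dimensions, under blockwise convexity and semicontinuity assumptions, we show that an isolated solution already forces well-posedness. No compactness, coercivity or differentiability is needed. The case of one block contains [5, Theorem 3.3], with less continuity in the parameter and a larger class of approximating sequences. We also characterize well-posedness in the generalized sense. We then show that the $P_0$ condition is optimal for mixed variational inequalities and for sign patterns of scalar games, in the senses stated in Theorems 4.1 and 4.2. Finally we treat optimization problems with equilibrium constraints.

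## 2. Preliminaries and notations

Let $X$ be a nonempty subset of a normed space. Let $E=E_1\times\dots\times E_m$ be a product of Euclidean spaces and $K=K_1\times\dots\times K_m$, where each $K_i\subset E_i$ is nonempty, closed and convex. We write $(a,u_{-i})$ for the point obtained from $u$ by replacing $u_i$ with $a$. Given $h_i:X\times K\times K_i\to\mathbb R$, put
$$h(x,u,v)=\sum_{i=1}^m h_i(x,u,v_i)$$
and consider the problem
$$\mathrm{EP}(x):\quad\text{find }u\in K\text{ such that }h(x,u,v)\ge0,\quad\forall v\in K.$$
Its solution set is denoted by $S_x$, and the family of these problems by $\mathcal{EP}$. The product structure is no restriction when $m=1$.

**Definition 2.1** ([16]). A bifunction $\varphi$ on a convex set $C$ is *monotone* if $\varphi(a,b)+\varphi(b,a)\le0$ for all $a,b\in C$. It is *strictly monotone* if, moreover, the inequality is strict for $a\ne b$. It is *hemicontinuous* if $\limsup_{t\to0+}\varphi(a+t(b-a),b)\le\varphi(a,b)$ for all $a,b\in C$.

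We shall use the following conditions. The first three are required for every $i$.

- **(H1)** For all $x,u$, the function $h_i(x,u,\cdot)$ is convex and lower semicontinuous, and $h_i(x,u,u_i)=0$.
- **(H2)** For all $x,u_{-i}$, the bifunction $(a,b)\mapsto h_i(x,(a,u_{-i}),b)$ is hemicontinuous.
- **(H3)** For all $a,b\in K_i$, the function $(x,u_{-i})\mapsto h_i(x,(a,u_{-i}),b)$ is lower semicontinuous.
- **(H4)** (*$P_0$ property.*) For all $x\in X$ and all distinct $u,v\in K$, there is an index $i$ such that
$$u_i\ne v_i\quad\text{and}\quad h_i(x,u,v_i)+h_i(x,v,u_i)\le0.$$

By (H1), $u\in S_x$ if and only if $h_i(x,u,w)\ge0$ for all $i$ and all $w\in K_i$. Applying (H4) to points which differ in one block gives
$$h_i(x,(a,u_{-i}),b)+h_i(x,(b,u_{-i}),a)\le0,\quad\forall a,b\in K_i.\tag{1}$$

**Remark 2.1.** For $m=1$, (H4) is monotonicity, and (H3) only says that $h(\cdot,u,v)$ is lower semicontinuous for fixed $u,v$. For $m\ge2$, the index in (H4) may depend on $x,u,v$. Thus (H4) follows from (H1) and the monotonicity of $h$, but the converse fails (Example 4.1).

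**Lemma 2.1** ([16]; see [5, Lemmas 2.1 and 2.2]). *Let $C$ be a nonempty convex subset of a Euclidean space. Let $\varphi:C\times C\to\mathbb R$ be monotone and hemicontinuous, with $\varphi(a,a)=0$ and $\varphi(a,\cdot)$ convex and lower semicontinuous for every $a$.*

(i) *If $\varphi(b,a)\le0$ for all $b\in C$, then $\varphi(a,b)\ge0$ for all $b\in C$.*

(ii) *If $C$ is compact and $\varphi$ is strictly monotone, then exactly one $a\in C$ satisfies $\varphi(a,b)\ge0$ for all $b\in C$.*

The next lemma is a one-sided version of the familiar link between pointwise convergence and epi-convergence of convex functions; compare [17, Theorem 7.17].

**Lemma 2.2.** *Assume (H1)–(H4). Let $a\in K_i$, $x_n\to x$ in $X$, $u^n\to u$ in $K$ and $w_n\to w$ in $K_i$. Then*
$$h_i(x,(a,u_{-i}),w)\le\liminf_{n\to\infty}h_i(x_n,(a,u^n_{-i}),w_n).$$

**Proof.** Put $\psi_n=h_i(x_n,(a,u^n_{-i}),\cdot)$ and $\psi=h_i(x,(a,u_{-i}),\cdot)$. For each $b\in K_i$, (H3) gives $\psi(b)\le\liminf\psi_n(b)$. By (1) and (H3),
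$$\limsup_{n\to\infty}\psi_n(b)\le-h_i(x,(b,u_{-i}),a)<\infty.$$

Take $c$ in the relative interior of $K_i$. Choose a finite subset of $K_i$ whose convex hull $V$ is a neighborhood of $c$ in the affine hull of $K_i$. By convexity, there is a constant $M$ with $\psi_n\le M$ on $V$ for all $n$.

Fix $t\in(0,1)$. The point $c_n=c+\frac{1-t}{t}(w-w_n)$ lies in $V$ for large $n$, and $(1-t)w+tc=(1-t)w_n+tc_n$. Hence
$$\psi((1-t)w+tc)\le(1-t)\liminf_{n\to\infty}\psi_n(w_n)+tM.$$
Now let $t\to0$ and use the lower semicontinuity of $\psi$. □

**Lemma 2.3.** *Assume (H1)–(H4). Fix $i$ and a closed convex set $C_i\subset K_i$. Let $x_n\to x$ in $X$, $p_n\to p$ in $E_i$ and $u^n\to u$ in $K$, with $u_i^n\in C_i$. If*
$$\liminf_{n\to\infty}\big[h_i(x_n,u^n,w)+\langle p_n,w-u_i^n\rangle\big]\ge0,\quad\forall w\in C_i,$$
*then $h_i(x,u,w)+\langle p,w-u_i\rangle\ge0$ for all $w\in C_i$.*

**Proof.** For $w\in C_i$, Lemma 2.2 and (1) yield
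$$h_i(x,(w,u_{-i}),u_i)\le\liminf_{n\to\infty}h_i(x_n,(w,u^n_{-i}),u_i^n)\le\limsup_{n\to\infty}\{-h_i(x_n,u^n,w)\}\le\langle p,w-u_i\rangle.$$
Apply Lemma 2.1(i) on $C_i$ to $\varphi(a,b)=h_i(x,(a,u_{-i}),b)+\langle p,b-a\rangle$. □

For $\rho>0$, let $K_i^\rho=\{w\in K_i:\|w\|\le\rho\}$ and $K^\rho=\prod_iK_i^\rho$. A local minimizer of a convex function is a global one. Therefore, for $u\in K$,
$$\|u\|<\rho\ \text{ and }\ h_i(x,u,w)\ge0\ \ (\forall i,\ \forall w\in K_i^\rho)\quad\Longrightarrow\quad u\in S_x.\tag{2}$$

**Lemma 2.4.** *Assume (H1)–(H4). Fix $x\in X$ and $\rho>0$ with $K^\rho\ne\emptyset$. For every $\lambda>0$ and $c\in E$, there is a unique $z=z(\lambda,c)\in K^\rho$ such that*
$$h_i(x,z,w)+\lambda\langle z_i-c_i,w-z_i\rangle\ge0,\quad\forall i,\ \forall w\in K_i^\rho.\tag{3}$$
*Moreover, $z(\lambda,\cdot)$ is continuous.*

**Proof.** Let $u\in K^\rho$. By (1), the bifunction
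$$(a,b)\mapsto h_i(x,(a,u_{-i}),b)+\lambda\langle a-c_i,b-a\rangle$$
is strictly monotone on $K_i^\rho$. By Lemma 2.1(ii), its equilibrium problem has a unique solution $R_i(u)$. If $u^n\to u$, then Lemma 2.3, applied to convergent subsequences of $(R_i(u^n),u^n_{-i})$, shows that every cluster point of $R_i(u^n)$ equals $R_i(u)$. So $R=(R_1,\dots,R_m)$ is a continuous self-map of the compact convex set $K^\rho$. Brouwer's theorem gives a fixed point, and this point satisfies (3).

Suppose that $z\ne z'$ both satisfy (3). Choose $i$ for this pair by (H4). Adding the two $i$th inequalities gives
$$0\le h_i(x,z,z_i')+h_i(x,z',z_i)-\lambda\|z_i-z_i'\|^2<0,$$
which is impossible. Continuity in $c$ follows from uniqueness, compactness and Lemma 2.3. □

## 3. Well-posedness for equilibrium problems

We use the approximating sequences of [5] together with a larger class.

**Definition 3.1.** A sequence $\{u^n\}\subset K$ is *approximating* for $\mathrm{EP}(x)$ if there are $x_n\to x$ in $X$ and positive numbers $\epsilon_n\to0$ such that
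$$h(x_n,u^n,v)+\epsilon_n\ge0,\quad\forall v\in K,\ \forall n.$$
It is *relaxed approximating* if instead, for all large $n$,
$$h_i(x_n,u^n,w)+\epsilon_n(1+\|w-u_i^n\|)\ge0,\quad\forall i,\ \forall w\in K_i.\tag{4}$$

**Definition 3.2.** The family $\mathcal{EP}$ is *well-posed at $x$* if $S_x$ is a single point and all approximating sequences for $\mathrm{EP}(x)$ converge to it. It is *well-posed at $x$ in the generalized sense* if $S_x\ne\emptyset$ and each such sequence has a cluster point in $S_x$.

The two notions of [5] are obtained by requiring these properties at every $x\in X$.

**Remark 3.1.** Under (H1), approximating sequences are relaxed approximating. More generally, suppose that for some $\alpha\ge0$, in the spirit of [4],
$$h(x_n,u^n,v)+\tfrac\alpha2\|v-u^n\|^2+\epsilon_n\ge0,\quad\forall v\in K.$$
For $\epsilon_n\le1$ and $w\in K_i$, put $t=\sqrt{\epsilon_n}/(1+\|w-u_i^n\|)$. Then
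$$t\,h_i(x_n,u^n,w)\ge h_i(x_n,u^n,u_i^n+t(w-u_i^n))\ge-(1+\tfrac\alpha2)\epsilon_n.$$
So (4) holds with $(1+\frac\alpha2)\sqrt{\epsilon_n}$ in place of $\epsilon_n$.

Under (H1)–(H4), Lemma 2.3 shows that every cluster point of a relaxed approximating sequence lies in $S_x$. In particular, $S_x$ is closed. The difficulty is to prevent such a sequence from escaping, and the next lemma does this.

**Lemma 3.1.** *Assume (H1)–(H4). Let $S^0$ be a nonempty compact subset of $S_x$ which is open relative to $S_x$. Then $d(u^n,S^0)\to0$ for every relaxed approximating sequence $\{u^n\}$ for $\mathrm{EP}(x)$. In particular, $S^0=S_x$.*

**Proof.** Suppose not. The set $S_x\setminus S^0$ is closed and disjoint from the compact set $S^0$. After passing to a subsequence, we can therefore choose $r>0$ so small that the open set $U=\{z\in E:d(z,S^0)<r\}$ satisfies
$$u^n\notin U\ \text{ for all }n,\qquad\partial U\cap S_x=\emptyset.\tag{5}$$
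Fix $\rho>\max\{\|z\|:z\in\overline U\}$, and let $z(\lambda,c)$ be given by Lemma 2.4 for this $\rho$ and the limit parameter $x$.

Along a further subsequence, there is a possibly empty index set $J$ with the following properties. For $i\notin J$, $u_i^n$ converges. For $i\in J$, $\|u_i^n\|\to\infty$ and $u_i^n/\|u_i^n\|$ converges. Define $c\in E$ by
$$c_i=\lim_{n\to\infty}u_i^n\quad(i\notin J),\qquad c_i=\rho\lim_{n\to\infty}\frac{u_i^n}{\|u_i^n\|}\quad(i\in J).$$
Then $c\notin U$. This follows from (5) if $J=\emptyset$, and from $\|c\|\ge\rho$ otherwise.

*Step 1. We show that $z(\lambda,c)\notin U$ for every $\lambda>0$.* Assume that $z=z(\lambda,c)\in U$, and let $I=\{i:z_i=c_i\}$. Since $z\ne c$, some index is not in $I$. Since $\|z\|<\rho$, we have $I\cap J=\emptyset$. Define $v^n\in K$ by
$$v_i^n=u_i^n\quad(i\in I),\qquad v_i^n=z_i\quad(i\notin I).$$
Then $v^n\to z$.

For $i\notin I$, the numbers $r_i^n=\|u_i^n-z_i\|$ have a limit in $(0,\infty]$. The vectors $e_i^n=(u_i^n-z_i)/r_i^n$ converge to a unit vector $e_i$, and
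$$\langle c_i-z_i,e_i\rangle>0.\tag{6}$$
Indeed, if $i\notin J$ then $e_i=(c_i-z_i)/\|c_i-z_i\|$. If $i\in J$ then $e_i=c_i/\rho$, and the left side of (6) is at least $\rho-\|z_i\|$. Choose $s\in(0,\rho-\|z\|)$ such that $s<r_i^n$ for all $i\notin I$ and all large $n$.

For large $n$, the points $u^n$ and $v^n$ differ exactly in the blocks outside $I$. Hence (H4), applied at $x_n$, gives an index $j\notin I$. Passing to a subsequence, we may assume that $j$ does not depend on $n$. By (4),
$$h_j(x_n,v^n,u_j^n)\le-h_j(x_n,u^n,z_j)\le\epsilon_n(1+r_j^n).$$
The point $z_j+se_j^n$ lies on the segment $[z_j,u_j^n]$, and $h_j(x_n,v^n,z_j)=0$. Convexity gives
$$h_j(x_n,v^n,z_j+se_j^n)\le\frac{s}{r_j^n}\,\epsilon_n(1+r_j^n)\le(1+s)\epsilon_n.$$
Because $v_j^n=z_j$ does not depend on $n$, Lemma 2.2 applies and yields $h_j(x,z,z_j+se_j)\le0$. Also $z_j+se_j\in K_j^\rho$. Now (3) and (6) give the contradiction
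$$0\le h_j(x,z,z_j+se_j)+\lambda s\langle z_j-c_j,e_j\rangle<0.$$

*Step 2. We produce a solution on $\partial U$.* Take $u^*\in S^0$. By uniqueness in Lemma 2.4, $z(\lambda,u^*)=u^*$ for all $\lambda>0$. For each positive integer $k$, the continuous path
$$t\mapsto z\big(1/k,(1-t)u^*+tc\big),\qquad0\le t\le1,$$
starts in $U$ and, by Step 1, ends outside $U$. So there is $c^k\in[u^*,c]$ with $z^k=z(1/k,c^k)\in\partial U$.

Let $\bar z\in\partial U$ be a cluster point of $\{z^k\}$. Since $(z^k-c^k)/k\to0$, Lemma 2.3 gives $h_i(x,\bar z,w)\ge0$ for all $i$ and all $w\in K_i^\rho$. By (2), $\bar z\in S_x$, contrary to (5).

The last assertion of the lemma follows by considering constant sequences in $S_x$. □

**Remark 3.2.** Deformation through uniquely solvable regularizations is an idea from the theory of $P_0$-functions [12–14]. Test points which share the bounded coordinates of a diverging sequence also occur there; see [18]. In the proof above, the approximate solutions need not have a small residual for any equation. They enter only through the single center $c$, which Step 1 constructs in the limit problem.

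As in [5], set
$$\Omega_x(\delta,\epsilon)=\bigcup_{x'\in X,\ \|x'-x\|\le\delta}\{u\in K:h(x',u,v)+\epsilon\ge0,\ \forall v\in K\}.$$
We can now prove the main result.

**Theorem 3.1.** *Let $E$ be finite dimensional and $K=\prod_iK_i$ be nonempty, closed and convex. Let $h=\sum_ih_i$ satisfy (H1)–(H4). For each $x\in X$, the following are equivalent:*

(i) *$\mathrm{EP}(x)$ has an isolated solution.*

(ii) *$\mathrm{EP}(x)$ has a unique solution.*

(iii) *$\mathcal{EP}$ is well-posed at $x$.*

(iv) *There is $u_x\in S_x$ to which every relaxed approximating sequence for $\mathrm{EP}(x)$ converges.*

(v) *$\Omega_x(\delta,\epsilon)\ne\emptyset$ for all $\delta,\epsilon>0$, and $\operatorname{diam}\Omega_x(\delta,\epsilon)\to0$ as $(\delta,\epsilon)\to(0,0)$.*

**Proof.** If $u_x$ is an isolated solution, Lemma 3.1 with $S^0=\{u_x\}$ gives (iv). Constant sequences in $S_x$ are approximating, so (iv) implies (iii). Clearly (iii) implies (ii), and (ii) implies (i).

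Any choice of points $u^n\in\Omega_x(1/n,1/n)$ is an approximating sequence. If (iii) holds, the sets $\Omega_x(\delta,\epsilon)$ contain the solution, and all such sequences converge to it. Since the sets increase with $\delta$ and $\epsilon$, this gives (v).

If (v) holds, such a sequence exists and is bounded, so it has a cluster point in $S_x$. Moreover $S_x\subset\Omega_x(\delta,\epsilon)$ for all $\delta,\epsilon>0$. Hence $S_x$ is a single point. □

**Remark 3.3.** The hypotheses of [5, Theorem 3.3] imply (H1)–(H4) with $m=1$, so that theorem is a special case of Theorem 3.1. Even for $m=1$, its assumption of joint continuity of $h(\cdot,u,\cdot)$ is reduced to lower semicontinuity in each of the two variables separately. Finite dimensionality cannot be omitted, as the minimization of $\sum_ku_k^2/k$ over $\ell^2$ shows.

The corresponding result for problems with several solutions reads as follows.

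**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following are equivalent for each $x\in X$:*

(i) *$S_x$ is nonempty and has a bounded connected component.*

(ii) *$S_x$ is nonempty, compact and connected, and $d(u^n,S_x)\to0$ for every relaxed approximating sequence for $\mathrm{EP}(x)$.*

(iii) *$\mathcal{EP}$ is well-posed at $x$ in the generalized sense.*

(iv) *$\Omega_x(\delta,\epsilon)$ is nonempty for all $\delta,\epsilon>0$ and bounded for some $\delta,\epsilon>0$.*

*The set of parameters at which these conditions hold is open in $X$.*

**Proof.** Assume (i). Let $A$ be a bounded component, and let $B$ be a closed ball containing $A$ in its interior. Then $A$ is a component of the compact set $S_x\cap B$. In a compact metric space, a component is the intersection of the open-and-closed sets containing it [19, §47]. By compactness, one such subset $S^0$ of $S_x\cap B$ misses $\partial B$. It is compact and open in $S_x$, so Lemma 3.1 gives $S_x=S^0$ and the convergence in (ii). The same lemma shows that every nonempty open-and-closed subset of $S_x$ equals $S_x$. This proves (ii), which clearly implies (iii).

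Assume (iii). The sets $\Omega_x(\delta,\epsilon)$ contain $S_x\ne\emptyset$. If all were unbounded, there would be an approximating sequence with $\|u^n\|\to\infty$. So (iv) holds.

Assume (iv). A sequence $u^n\in\Omega_x(1/n,1/n)$ is bounded, so $S_x\ne\emptyset$. Also $S_x$ is bounded, which gives (i).

To prove openness, let the conditions hold at $x$ and let $x_n\to x$. By (iv), $S_{x_n}$ is bounded for large $n$. It remains to show that it is nonempty. Choose $\rho>\max\{\|u\|:u\in S_x\}$. The problems restricted to $K^\rho$ still satisfy (H1)–(H4). Letting $\lambda\to0$ in Lemma 2.4 with $c=0$ and using Lemma 2.3, we obtain a solution $u^n$ of the restricted problem at $x_n$.

By (2), $S_x$ is the intersection of the restricted solution set at $x$ with the open ball $\{\|u\|<\rho\}$. Lemma 3.1 for the restricted family therefore gives $d(u^n,S_x)\to0$. For large $n$ we then have $\|u^n\|<\rho$, and $u^n\in S_{x_n}$ by (2). □

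**Remark 3.4.** Theorem 3.2 is the counterpart of [5, Theorem 3.4], with a criterion that involves only the exact solution set. Solvability alone is not enough: take $h=0$ on $K=\mathbb R$. For continuous $P_0$ variational inequalities, connectedness and stability of bounded solution sets are known [11–14].

## 4. Well-posedness for mixed variational inequalities and Nash games

In this section we examine how far (H4) is necessary. Following [10,14], call $F=(F_1,\dots,F_m):K\to E$ a *$P_0$-mapping* if for all distinct $u,v\in K$ there is $i$ with $u_i\ne v_i$ and $\langle F_i(u)-F_i(v),u_i-v_i\rangle\ge0$.

Given nonempty closed convex sets $C_i\subset K_i$ and continuous convex functions $g_i:C_i\to\mathbb R$, let $\mathrm{MVI}(F,C,g)$ be the equilibrium problem on $C=\prod_iC_i$, without parameter, defined by
$$h_i(u,w)=\langle F_i(u),w-u_i\rangle+g_i(w)-g_i(u_i).\tag{7}$$

**Theorem 4.1.** *For a continuous mapping $F:K\to E$, the following are equivalent:*

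(i) *$F$ is a $P_0$-mapping.*

(ii) *Every problem $\mathrm{MVI}(F,C,g)$ with an isolated solution is well-posed.*

*If $K=E$ and $F$ is affine, they are also equivalent to:*

(iii) *Every problem $\mathrm{MVI}(F,C,g)$ with a unique solution is well-posed.*

**Proof.** Under (i), the functions (7) satisfy (H1)–(H4) on $C$. So (ii) and (iii) follow from Theorem 3.1.

Suppose that (i) fails. Then there are $u\ne v$ such that, with $d=v-u$ and $I=\{i:d_i\ne0\}$,
$$\langle F_i(v)-F_i(u),d_i\rangle<0,\quad\forall i\in I.\tag{8}$$
Take $C_i=[u_i,v_i]$ and $g_i(w)=-\langle p_i,w\rangle$, where $p=(F(u)+F(v))/2$. For $i\in I$,
$$\langle F_i(u)-p_i,d_i\rangle>0>\langle F_i(v)-p_i,d_i\rangle.$$
Thus $u$ and $v$ are both solutions. For $z$ near $u$ we still have $\langle F_i(z)-p_i,d_i\rangle>0$ for all $i\in I$, so a solution near $u$ must equal $u$. Hence (ii) fails.

Now let $K=E$ and $F(u)=Mu+q$, where $M$ has blocks $M_{ij}$. For $i,j\in I$, put
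$$N_{ij}=\langle M_{ij}d_j,d_i\rangle,\qquad s_i=-\sum_{j\in I}N_{ij}.$$
By (8), $s_i>0$. The matrix $N+\operatorname{diag}(s_i)$ has zero row sums, so it is singular. Let $A$ be a singular principal submatrix with a minimal nonempty index set $J\subset I$. A nonzero left or right null vector of $A$ has no zero entry, since its support indexes a singular principal submatrix.

Fix $k\in J$. For $i\notin J$, let $C_i=\{0\}$ and $g_i=0$. For $i\in J$, let $C_i=\mathbb Rd_i$ and
$$g_i(\tau d_i)=\frac{s_i}{2}\tau^2-\tau\langle q_i,d_i\rangle+\delta_{ik}\frac{s_k}{4}\log(1+\tau^2),$$
where $\delta_{ik}$ is the Kronecker symbol. Put $\beta(\tau)=s_k\tau/(2+2\tau^2)$, so that $|\beta'|\le s_k/2$.

For $t\in\mathbb R^J$, let $u(t)\in C$ have blocks $t_id_i$ for $i\in J$. The function $\tau\mapsto h_i(u(t),\tau d_i)$ has second derivative at least $s_i/2$. At $\tau=t_i$ it vanishes and has derivative $(At)_i+\delta_{ik}\beta(t_k)$. Therefore $u(t)$ is a solution if and only if
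$$(At)_i+\delta_{ik}\beta(t_k)=0,\quad\forall i\in J.$$
Multiplying by a nonzero left null vector of $A$ gives $\beta(t_k)=0$. Hence $t_k=0$ and $At=0$, which forces $t=0$. So the origin is the unique solution.

On the other hand, let $Aa=0$ with $a\ne0$. Then $a_k\ne0$, and the derivative information above yields
$$h(u(na),v')\ge-\beta(na_k)^2/s_k,\quad\forall v'\in C.$$
The right side tends to zero as $n\to\infty$. Thus $\{u(na)\}$ is an unbounded approximating sequence, and (iii) fails. □

We turn to games. By a *convex game* we mean continuous cost functions $f_i:X\times K\to\mathbb R$ such that $f_i$ is convex in $u_i$. The associated functions
$$h_i(x,u,w)=f_i(x,(w,u_{-i}))-f_i(x,u)$$
satisfy (H1)–(H3). The solutions are the Nash equilibria. The approximating sequences are the sequences of $\epsilon_n$-Nash equilibria at parameters $x_n\to x$, with $\epsilon_n\to0$.

Let $G$ be a directed graph on $\{1,\dots,m\}$, without loops or multiple arcs, in which each arc $j\to i$ carries a sign $\sigma_{ji}\in\{1,-1\}$. A directed cycle is *positive* if the product of its signs is $1$.

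**Definition 4.1.** A convex game with $E_i=\mathbb R$ for all $i$ is *compatible with $G$* if the following holds for all $x$, all $j\ne i$ and all $a<b$ in $K_i$. The gain
$$\Gamma_i(u_{-i})=f_i(x,(a,u_{-i}))-f_i(x,(b,u_{-i}))$$
is nondecreasing in $u_j$ if $\sigma_{ji}=1$, nonincreasing in $u_j$ if $\sigma_{ji}=-1$, and independent of $u_j$ if there is no arc $j\to i$.

**Theorem 4.2.** *The following are equivalent:*

(i) *$G$ has no positive directed cycle.*

(ii) *Every convex game on closed intervals which is compatible with $G$ is well-posed at each parameter at which it has a unique Nash equilibrium.*

*Under (i), every such game satisfies (H4).*

**Proof.** Suppose that a compatible game violates (H4) at $x,u,v$. Let $I=\{i:u_i\ne v_i\}$ and $\tau_i=\operatorname{sign}(v_i-u_i)$. For $i\in I$, define $\Gamma_i$ with $\{a,b\}=\{u_i,v_i\}$. Then
$$\tau_i\big(\Gamma_i(v_{-i})-\Gamma_i(u_{-i})\big)=h_i(x,u,v_i)+h_i(x,v,u_i)>0.$$
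Pass from $u_{-i}$ to $v_{-i}$ one coordinate at a time. For some $j\in I\setminus\{i\}$, the corresponding increment of $\Gamma_i$ has sign $\tau_i$. By compatibility, there is an arc $j\to i$ with $\sigma_{ji}=\tau_j\tau_i$. Following such arcs backwards in the finite set $I$ produces a directed cycle. Its sign is a product of squares $\tau_i^2$, so it is positive. Hence (i) implies (H4), and (ii) follows from Theorem 3.1.

Conversely, let $G$ have a positive cycle. Choose $d_i\in\{1,-1\}$ on its vertices so that $\sigma_{ji}=d_jd_i$ along its arcs, and put $d_i=0$ elsewhere. Let $M_{ij}=-\sigma_{ji}$ for the arcs $j\to i$ of the cycle, and $M_{ij}=0$ otherwise. Then $d_i(Md)_i=-1$ whenever $d_i\ne0$, so $M$ is not a $P_0$-mapping.

By Theorem 4.1, some $\mathrm{MVI}(M,C,g)$ is uniquely solvable and ill-posed. Since $M_{ii}=0$, its bifunction is that of the convex game on $C$ with costs $f_i(u)=u_i(Mu)_i+g_i(u_i)$. Here $\Gamma_i=-(b-a)(Mu)_i+g_i(a)-g_i(b)$, so this game is compatible with $G$. □

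**Remark 4.1.** Positive cycles are known to be necessary for multiple nondegenerate steady states of smooth systems. This is Thomas' rule, proved by Soulé [20]. Theorem 4.2 shows that the same obstruction governs the escape of approximate equilibria.

**Example 4.1.** On $\mathbb R^3$, with arbitrary convex functions $g_i:\mathbb R\to\mathbb R$, let
$$f_1=g_1(u_1)+|u_1+u_3|,\quad f_2=g_2(u_2)+|u_2-u_1|,\quad f_3=g_3(u_3)+|u_3-u_2|.$$
The game is compatible with the cycle $1\to2\to3\to1$ with signs $+,+,-$. So Theorems 3.1 and 3.2 apply. For $u=0$ and $v=(1,1,0)$, the numbers $h_i(u,v_i)+h_i(v,u_i)$ are $0,2,0$. Thus $h$ is not monotone, even after multiplying the costs by positive weights.

For sufficiently regular costs, the $P_0$ condition may be placed on the gradients.

**Corollary 4.1.** *Consider a convex game with $f_i(x,u)=\phi_i(x,u)+g_i(u_i)$, where $g_i$ is continuous and convex, and $\phi_i$ is convex and differentiable in $u_i$. Assume that $F_i=\nabla_{u_i}\phi_i$ is continuous on $X\times K$ and Lipschitz in $u_i$, with a constant $L$ independent of $x$ and $u_{-i}$. If $F(x,\cdot)$ is a $P_0$-mapping for every $x$, then the game is well-posed at each parameter at which it has an isolated Nash equilibrium.*

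**Proof.** Let $\tilde h_i$ be given by (7) with $F_i(x,u)$ in place of $F_i(u)$. These functions satisfy (H1)–(H4), and
$$\tilde h_i(x,u,w)\le h_i(x,u,w)\le\tilde h_i(x,u,w)+\tfrac L2\|w-u_i\|^2.$$
By Remark 3.1, approximating sequences for $h$ are relaxed approximating for $\tilde h$. Applied to constant sequences, this shows that Nash equilibria solve the problem for $\tilde h$. The converse follows from $\tilde h\le h$. Now apply Theorem 3.1(iv) to $\tilde h$. □

The Lipschitz assumption cannot be omitted, even for a strongly monotone gradient mapping.

**Example 4.2.** On $\mathbb R^2$, put
$$A=u_1^2+(u_1-u_2)^2,\qquad B=u_2^2+(u_1-u_2)^2,\qquad\eta=\tfrac12e^{-\|u\|^2}.$$
Let both players have the smooth cost
$$\Phi=A+B+\sqrt{(A-B)^2+\eta^2}=\max_{\theta_1^2+\theta_2^2\le1}\big[(1+\theta_1)A+(1-\theta_1)B+\theta_2\eta\big].$$
The Hessians of $A$ and $B$ have least eigenvalue $3-\sqrt5$, and the Hessian of $\eta$ has norm at most $1$. So every function in brackets, and hence $\Phi$, is strongly convex with modulus $5-2\sqrt5>0$. Therefore $\nabla\Phi$ is strongly monotone, and its only zero is the unique Nash equilibrium.

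However, $\Phi\ge2\max\{A,B\}$ gives $\Phi(w,n)\ge2n^2$ and $\Phi(n,w)\ge2n^2$ for all $w$, while $\Phi(n,n)=2n^2+\eta(n,n)$. Hence $\{(n,n)\}$ is an approximating sequence, and the game is ill-posed. In particular, (H4) in Theorem 3.1 cannot be replaced by the $P_0$ property of the associated variational inequality.

## 5. Well-posedness for optimization problems with equilibrium constraints

Given $f:X\times K\to\mathbb R$, consider
$$\mathrm{OPEC}:\quad\min f(x,u)\quad\text{subject to }x\in X,\ u\in S_x,$$
and let $\mu$ be its infimal value.

**Definition 5.1** ([5]). A sequence $\{(x_n,u^n)\}\subset X\times K$ is *approximating* for OPEC if $\limsup f(x_n,u^n)\le\mu$ and there are positive $\epsilon_n\to0$ with $h(x_n,u^n,v)\ge-\epsilon_n$ for all $v\in K$. OPEC is *well-posed* if it has exactly one solution and all such sequences converge to it. It is *well-posed in the generalized sense* if it is solvable and each such sequence has a cluster point which is a solution.

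**Theorem 5.1.** *In addition to the assumptions of Theorem 3.1, suppose that*

(i) *for every $x\in X$, $S_x$ is nonempty and has a bounded connected component;*

(ii) *$f$ is lower semicontinuous;*

(iii) *for every $r\in\mathbb R$, the set $\{x\in X:f(x,u)\le r\text{ for some }u\in K\}$ lies in a compact subset of $X$.*

*Then OPEC is well-posed in the generalized sense. It is well-posed if and only if its solution is unique.*

**Proof.** By (i), $\mu<\infty$, and feasible minimizing sequences exist. They are approximating.

Let $\{(x_n,u^n)\}$ be any approximating sequence. By (iii), along a subsequence $x_n\to\bar x\in X$. The corresponding points $u^n$ are approximating for $\mathrm{EP}(\bar x)$. By Theorem 3.2, a further subsequence converges to some $\bar u\in S_{\bar x}$. Condition (ii) gives $f(\bar x,\bar u)\le\mu$, so $(\bar x,\bar u)$ solves OPEC. This proves the first assertion.

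If the solution is unique, every subsequence of an approximating sequence has a further subsequence converging to it. Hence the whole sequence converges. The converse holds by definition. □

**Remark 5.1.** The passage from $\mathcal{EP}$ to OPEC follows [5, Theorems 4.3 and 4.4], where well-posedness of the constraint family in the generalized sense is assumed. Here it is derived from (H1)–(H4) and condition (i). The constraints may be nonmonotone, and $h$ need not be convex in the parameter.
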